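# Tight Voltage Margins for Online Control of Lossless On/Off Energy Resources on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the voltage margin needed to operate on/off distributed energy resources (DERs) in real time when their state limits are hard. We consider lossless devices of equal rating on a linearized radial feeder, with worst-case demands that may react to past commands. Let $W\ge2$ be the width of the state band, in units of one slot's energy. Let $V$ and $r$ be the largest voltage changes caused by switching the whole fleet and one device, respectively. For every such feeder and every finite look-ahead window, the least margin over an infinite horizon is $\Theta(V/W+r)$. It is $(1+o(1))V/(2W)$ as $W$ and $V/(rW)$ grow. Any margin below $V/(2W+2)$ can be made to fail, at a fixed time, with probability arbitrarily close to one.

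For large fleets ($V\ge rW^4$) we also determine the typical error. Without look-ahead, the optimal long-run $L^p$ error is $\Theta(V\min\{p,W\}/W^2)$. The optimal margin over $T$ slots is $\Theta(V\min\{\ln T,W\}/W^2)$, once $T$ exceeds a polynomial in $W$ and the window length. All upper bounds come from deterministic controllers that use no forecasts.

## I. Introduction

Water heaters, air conditioners and many chargers are either on or off. An operator coordinating such devices must keep the feeder voltages within limits at each instant, and must keep each temperature or state of charge within a band over time. A common approach is to solve a convex relaxation and round its solution. The rounding errors then add up across devices in the voltages, and across time in the states.

Zhou, Dall'Anese and Chen [1] round each device independently inside a receding-horizon dual algorithm. Their guarantees depend on a bound $\Delta$ on the rounding variance. Through Chebyshev's inequality, independent rounding calls for a voltage margin of order $\sqrt n$ device steps for $n$ devices. It can, however, violate the device limits. The authors point this out and leave designs with statistical guarantees to further work. One would like to replace the rounding step by one that respects the device limits and keeps the small margin, perhaps using the forecast window or the tree structure.

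We show that this is impossible against worst-case demands, and we determine what is possible instead. The table gives the optimal voltage error for lossless devices of equal rating on any linearized radial feeder. On a single bus, $V=n$ and $r=1$.

| Criterion | Optimal error | Conditions |
|---|---|---|
| Maximum over all time | $\Theta(V/W+r)$ | any finite window |
| Maximum over all time | $(1+o(1))\,V/(2W)$ | any finite window; $W\to\infty$, $V/(rW)\to\infty$ |
| Maximum over $T$ slots | $\Theta(V\min\{\ln T,W\}/W^2)$ | $V\ge rW^4$, $T\ge T_0^2$ |
| Long-run $L^p$ mean, $p\ge1$ | $\Theta(V\min\{p,W\}/W^2)$ | $V\ge rW^4$, no look-ahead |

Here $W\ge2$, $w$ is the window length, $T_0=52(w+1)(W+1)^3$, and the implied constants are absolute.

For a fixed band, every entry is linear in $V$, so rounding errors do not average out over a large fleet. No finite window removes the term $V/(2W+2)$ from the all-time margin, although a controller that knows the entire future needs only the margin $r$. On the other hand, the optimal root-mean-square error of a large fleet is smaller than the optimal worst-case error by a factor of order $W$.

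### A. Related Work

*a) Discrete Devices in Power Systems.* Error diffusion bounds the accumulated error of a discrete resource [2], and lets an ensemble track an aggregate setpoint on average [3]. Priority stacks keep the states of a battery fleet close together when there are no device-specific demands [4]. These works do not determine the smallest instantaneous network error compatible with a given band.

*b) Online Rounding with Exact Totals.* The closest results concern the carpool problem [5], [9], the variable-processor cup game [6], [7], and online apportionment [8]. In our terms, they require zero aggregate error and ask how large the states become. Kuszmaul and Westover [6] show that the answer is $\Theta(n)$, and Kuszmaul and Narayanan [7] determine its dependence on the horizon. Cembrano et al. [8] obtain the exact deviation $(n-1)/2$ in their model.

Running such algorithms on groups of about $W$ devices gives error $O(n/W+1)$ on a single bus. We go beyond this with the sharp constant, tight bounds on every radial feeder and under every finite window, and the smaller $V/W^2$ laws.

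*c) Techniques.* Our lower-bound input generalizes the splitting moves of [5], [7], [8] to weighted fleets with nonzero aggregate error. Majorization invariants are standard in these games, and [7] compares the true state with a dominating auxiliary configuration. Both of our controllers build on these ideas.

*d) Comparison with [1].* Our lower bounds hold for instances of the model of [1], with device limits enforced. They apply to all online controllers, whether or not these use prices or rounding. Our upper bounds hold for every sequence of relaxed setpoints, but need coordination within groups of devices. We do not revisit the convergence of the dual variables.

Section II formulates the problem, and Section III proves the lower bounds. Section IV gives the matching controllers. Section V evaluates the bounds, and Section VI concludes. The Appendix treats soft state limits and small thermal leakage.

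## II. System Model and Problem Formulation

### A. Device Model

In slot $t=1,2,\dots$, device $d\in\{1,\dots,n\}$ faces a demand $u_d^t\in[0,1]$ and receives a command $z_d^t\in\{0,1\}$. Its state obeys
$$x_d^t=x_d^{t-1}+z_d^t-u_d^t,\qquad x_d^0=0,\tag{1}$$
and must satisfy
$$|x_d^t|\le B:=W/2,\qquad\text{where } W\ge2.\tag{2}$$
For a set $S$ of devices, write $z(S)=\sum_{d\in S}z_d$. Also let $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$.

### B. Network Model

The voltage error at node $i$ is
$$v_i^t=\sum_dR_{id}(z_d^t-u_d^t),$$
where $R$ is a nonzero, nonnegative matrix. Put
$$V=\max_i\sum_dR_{id},\qquad r=\max_{i,d}R_{id}.$$
The lower bounds hold for every such $R$. The upper bounds use the linearized branch flow model [11] with equal device ratings.

**Assumption 1.** The network is a rooted tree with line weights $\rho_l\ge0$, and each device is attached to a node. The entry $R_{id}$ is the total weight of the lines shared by the paths from the root to $i$ and to $d$.

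### C. Problem Formulation

A controller with window $w\ge0$ chooses $z^t$ after seeing $u^1,\dots,u^{t+w}$. It may be randomized. The *environment* chooses the demands first revealed in slot $t$, using $z^1,\dots,z^{t-1}$ and its own randomness. A controller is *admissible* if (2) holds almost surely against every environment.

For $T\le\infty$, let $\delta_T$ be the infimum of the numbers $\delta$ for which some admissible controller ensures $|v_i^t|\le\delta$ for all $i$ and $t\le T$, almost surely and against every environment. For $p\ge1$, let
$$\sigma_p=\inf_{\text{admissible}}\ \sup_{\text{environment}}\ \max_i\ \limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^TE|v_i^t|^p\Big)^{1/p}.$$

**Remark 1.** The model has two readings. In the first, $u$ is a relaxed setpoint, and $x$ and $v$ are the deviations caused by rounding it.

In the second, it is an instance of the model of [1]. Take the HVAC dynamics there with zero leakage, let the ambient input supply the demand $u$, and let the non-controllable injections offset $u$ at each node. The relaxed problem then has the causal solution $z=u$, which holds all states and voltages at their nominal values. The margins below are therefore due entirely to discreteness.

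**Remark 2.** Call a family of sets laminar if any two members are nested or disjoint. Given two laminar families on a finite set, any $[0,1]$ vector can be rounded to a $0/1$ vector so that its sum over each member changes by less than 1 [10]. Apply this to the time prefixes of each device, and to the sets of devices below each line in each slot. Under Assumption 1, it gives an offline schedule with $|x_d^t|<1$ and $|v_i^t|\le r$ on any finite horizon.

## III. Lower Bounds for Online Controllers

Fix a node $i$ with $\sum_dR_{id}=V$.

### A. Probing Demands

For a state $x$ and a level $a$, define the *probe*
$$u_d=\begin{cases}1,&x_d<a,\\ x_d-a,&a\le x_d\le a+1,\\ 0,&x_d>a+1.\end{cases}$$
Devices in $[a,a+1]$ must move to an endpoint of this interval. The others can only stay put or move away from it.

**Lemma 1.** Let $\psi$ be convex and $s=\psi(a+1)-\psi(a)$. Under the probe, every command satisfies
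$$\psi(x_d+z_d-u_d)-\psi(x_d)\ge s(z_d-u_d)+\gamma_d,$$
where $\gamma_d=\psi(a)+s(x_d-a)-\psi(x_d)$ if $x_d\in[a,a+1]$, and $\gamma_d=0$ otherwise.

*Proof.* If $x_d\in[a,a+1]$, the new state is $a+z_d$ and equality holds. If $x_d<a$, the only possible move is a unit decrease, and $\psi(x_d)-\psi(x_d-1)\le s$ by convexity. If $x_d>a+1$, the only possible move is a unit increase, and $\psi(x_d+1)-\psi(x_d)\ge s$. ∎

Divide time into *rounds* of $w+1$ slots. All demands are zero in the first $w$ slots of a round. The last slot carries a probe computed from the state at the start of the round. This is allowed, since the probe is first revealed in the first slot of its round.

For $\beta>0$, let $\Psi=\sum_dR_{id}e^{\beta x_d}$. Define
$$\gamma_\beta(\tau)=\tau-\frac{e^{\beta\tau}-1}{e^\beta-1}\quad\text{for }\tau\in[0,1],$$
and $\gamma_\beta=0$ elsewhere. Commands issued under zero demand can only raise the states, and $\Psi$ is increasing in each state. Hence, by Lemma 1, a round with initial state $x$, level $a$ and final voltage error $v$ at node $i$ satisfies
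$$\Psi_{\rm end}-\Psi_{\rm start}\ge(e^\beta-1)e^{\beta a}\Big(v+\sum_dR_{id}\gamma_\beta(x_d-a)\Big).\tag{3}$$
If $x$ satisfies (2), then
$$\int_{-B-1}^{B}\sum_dR_{id}\gamma_\beta(x_d-a)\,da=V\Gamma(\beta),\qquad \Gamma(\beta):=\frac12-\frac1\beta+\frac1{e^\beta-1}.\tag{4}$$
We have $\Gamma(\beta)\to1/2$ as $\beta\to\infty$. The partial fraction expansion $\Gamma(\beta)=\sum_{k\ge1}2\beta/(\beta^2+4\pi^2k^2)$ gives $\Gamma(\beta)\ge\beta/13$ for $0<\beta\le1$.

### B. Margins and Moments

**Theorem 1.** For every nonzero, nonnegative $R$, every $W\ge2$ and every finite $w$:

(a) $\displaystyle\delta_\infty\ge\max\Big\{\frac V{2(W+1)},\frac r2\Big\}$.

(b) If $T\ge3T_0$, where $T_0=52(w+1)(W+1)^3$, then $\displaystyle\delta_T\ge\frac{V\min\{\ln(T/T_0),W\}}{26(W+1)^2}$.

(c) For $p\ge1$, $\displaystyle\sigma_p\ge(w+1)^{-1/p}\,\frac{V\min\{p,W\}}{36(W+1)^2}$.

*Proof.* Draw the level $a_m$ of round $m$ independently of the past, with density $\nu(a)=e^{-\beta a}/Z$ on $[-B-1,B]$. Here $Z\le e^{\beta(B+1)}/\beta$. Let $v_m$ be the error at node $i$ in the last slot of round $m$.

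Multiply (3) by $Z/(e^\beta-1)$, take expectations using (4), and sum over $M$ rounds. Since $0\le\Psi\le Ve^{\beta B}$ and $e^\beta-1\ge\beta$, we obtain
$$\frac1M\sum_{m=1}^ME\Big[\frac{|v_m|}{\nu(a_m)}\Big]\ge V\Big(\Gamma(\beta)-\frac{e^{\beta(W+1)}}{M\beta^2}\Big).\tag{5}$$
Also $E[1/\nu(a_m)]=W+1$. So if all errors are at most $\delta$, the left side of (5) is at most $(W+1)\delta$.

(a) Letting $M\to\infty$ and then $\beta\to\infty$ gives the first bound. For the second, choose $i',d$ with $R_{i'd}=r$. Give device $d$ the constant demand $1/2$, and all others demand zero. Device $d$ must eventually be switched on, and the error at $i'$ is then at least $r/2$.

(b) Let $j=\min\{\ln(T/T_0),W\}\ge1$, $\beta=j/(W+1)$ and $M=\lfloor T/(w+1)\rfloor$. Then
$$M\ge\frac T{2(w+1)}\ge26(W+1)^3e^j\ge\frac{26e^j}{\beta^3}.$$
The right side of (5) is therefore at least $V\beta/26$.

(c) Let $\beta=\min\{p,W\}/(W+1)$, so that $1/\nu\le(W+1)e^p$. Hölder's inequality gives
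$$E\big[|v_m|/\nu\big]\le\big(E[|v_m|^p/\nu]\big)^{1/p}\big(E[1/\nu]\big)^{1-1/p}\le e(W+1)\big(E|v_m|^p\big)^{1/p}.$$
Insert this in (5), apply Jensen's inequality to the average over $m$, and let $M\to\infty$. The claim follows because $13e<36$ and probes occupy a fraction $1/(w+1)$ of the slots. ∎

### C. Statistical Guarantees

One might hope to reduce the margin in (a) by allowing a small probability of violation in each slot, as in the robust design of [1]. The next result rules this out.

**Theorem 2.** Let $0\le\delta<V/(2(W+1))$ and $0<\epsilon<1$. For every admissible controller with a finite window, there are an environment and a deterministic time $t$ such that
$$\mathrm{Prob}(v_i^t<-\delta)\ge1-\epsilon.$$

*Proof.* Choose $\beta$ with $V\Gamma(\beta)/(W+1)>\delta$. Let $a(x)$ be the smallest maximizer of the continuous integrand in (4). The maximum is at least $V\Gamma(\beta)/(W+1)$.

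Call a probe at $a(x)$ *absorbed* if its error is at least $-\delta$. By (3), an absorbed probe raises $\Psi$ by at least a fixed positive amount. A round of zero demands cannot lower $\Psi$. Since $\Psi$ is bounded, there is an $N$ such that no $N$ successive probes are all absorbed, even with zero-demand rounds between them.

At the start of round $m$, let $P_m$ be the conditional probability, given the past demands and commands, that a probe at $a(x)$ would be absorbed. This is well defined, because the $w$ demands following a probe are always zero. Let the environment probe if $P_m\ge\epsilon/2$, and use zero demands otherwise.

Given the history preceding it, the event that the $k$-th probe is absorbed or never made has probability at least $\epsilon/2$. Almost surely, then, $N$ successive events of this kind occur. They cannot all be absorbed probes, so only finitely many probes are made.

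Consequently, $\mathrm{Prob}(P_m<\epsilon/2)\ge1-\epsilon/2$ for some fixed $m$. Modify the environment so that it always probes in that round. This probe fails to be absorbed with probability at least $(1-\epsilon/2)^2\ge1-\epsilon$. ∎

**Corollary 1.** If an admissible controller with a finite window ensures $E[(v_i^t)^2]\le\Delta$ for all times and environments, then $\Delta\ge V^2/(4(W+1)^2)$.

Independent rounding, which is not admissible, has $E[(v_i^t)^2]\le\sum_dR_{id}^2/4\le rV/4$. Once $V>r(W+1)^2$, no admissible online controller retains this guarantee.

**Remark 3.** Against a deterministic controller the environment needs no feedback, since it can simulate the commands. Against randomized controllers, feedback is essential in Theorem 1(c), Theorem 2 and Corollary 1. Indeed, suppose the demands are fixed in advance. Each device can add an independent uniform offset in $[0,1)$ to its cumulative demand and round down. This gives $|x_d^t|<1$ and $E[(v_i^t)^2]\le rV/4$.

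## IV. Online Algorithms

We first control one group of $g$ devices, with aggregate error $E^t=\sum_{d=1}^g(z_d^t-u_d^t)$, and then combine groups on a feeder. All controllers in this section are deterministic and have $w=0$.

Within a slot, $x$ is the old state, $y=x-u$, and $x^+=y+z$ is the new state. Define
$$H(a)=\sum_d(x_d-a)_+,\qquad G(a)=\sum_d(a-x_d)_+,$$
and define $H^+,G^+$ from $x^+$ in the same way. These functions are convex, and
$$H(a)-G(a)=\sum_dx_d-ga.\tag{6}$$

### A. Controlling the Worst-Case Error

Fix $K\ge(g+1)/(2(W-1))$ and put $\eta=2KW-g$. Then $\eta\ge2K+1$.

> **Algorithm 1.** In each slot:
>
> [S1] Let $\mathcal Z$ be the set of $z\in\{0,1\}^g$ with $\lfloor u([k])-K\rfloor\le z([k])\le\lceil u([k])+K\rceil$ for all $k\le g$.
>
> [S2] Implement a minimizer over $\mathcal Z$ of
> $$J(z)=\sum_d(y_d+z_d)^2+\frac1\eta\Big(\sum_d(y_d+z_d)\Big)^2.$$

The set $\mathcal Z$ is nonempty, as it contains the vector with $z([k])=\lfloor u([k])\rfloor$. Dynamic programming over the pairs $(k,z([k]))$ solves [S2] in $O(g(K+1))$ operations. For the chosen command, put
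$$c=-\frac1\eta\sum_dx_d^+,\qquad\omega=\frac12+\frac1{2\eta}.$$

**Lemma 2.** If $\theta\ge c+\omega-1$ and $S=\{d:y_d>\theta\}$, then $z(S)\le(u(S)-K)_+$.

*Proof.* Obtain $u'\in[0,1]^g$ by reducing the entries of $u$ on $S$ by a total of $\min\{K,u(S)\}$. This vector satisfies the inequalities in [S1]. Suppose that $z(S)>u'(S)$.

On the path with vertices $1,\dots,g+1$, send flow $z([k])-u'([k])$ from $k$ to $k+1$, with negative flow running backwards. Vertex $d\le g$ has net outflow $z_d-u'_d$. Decompose the flow into directed paths from vertices of positive net outflow to vertices of negative net outflow. Since $S$ has positive net outflow, one such path runs from some $d\in S$ to some $d'\notin S$. Then $z_d=1$, and either $d'=g+1$ or $z_{d'}=0$.

Switch $d$ off, and switch $d'$ on if $d'\le g$. Each prefix sum that changes moves by one in the direction of $u'([k])$. The bounds in [S1] are integers, so the new command lies in $\mathcal Z$.

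If $d'\le g$, the objective changes by $2(y_{d'}-y_d)<0$. If $d'=g+1$, it changes by $-2(y_d+1-c-\omega)<0$. Both cases contradict minimality. ∎

**Theorem 3.** Algorithm 1 is admissible. In every slot, $|z([k])-u([k])|<K+1$ for all $k\le g$.

*Proof.* The error bound follows from [S1]. For admissibility, we prove by induction that
$$H(a)\le K(B-a)^2,\qquad G(a)\le K(B+a)^2\qquad\text{for all }a\in\mathbb R.\tag{7}$$
These give $H(B)=G(-B)=0$, which is (2). They hold at $x=0$, because $K(B+|a|)^2\ge4KB|a|\ge g|a|$.

The substitution $(x,u,z)\mapsto(-x,\mathbf 1-u,\mathbf 1-z)$ preserves [S1] and [S2], negates $c$, and exchanges the two inequalities in (7). So it suffices to prove the first inequality for $H^+$.

*Case 1: $a\ge c+\omega$.* For $\tau\in[0,1]$, let $S_\tau=\{d:y_d>a-1+\tau\}$. Then
$$H^+(a)=\sum_d(y_d-a)_++\int_0^1z(S_\tau)\,d\tau.$$
The function $u(S_\tau)$ is nonincreasing in $\tau$. By Lemma 2, the integral is thus at most $\int_0^U(u(S_\tau)-K)\,d\tau$ for some $U\in[0,1]$. Hence
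$$H^+(a)\le\sum_d\Big[(y_d-a)_++u_d\min\{U,(y_d+1-a)_+\}\Big]-KU.$$
With $\xi=x_d-a$, we claim that each bracket is at most
$$\frac{U(\xi+1)_++(\xi-U)_+}{1+U}.\tag{8}$$
Expression (8) is at least $\max\{0,\ \xi,\ U(\xi+1)/(1+U)\}$. If $y_d\le a-1$, the bracket is zero. If $y_d\ge a$, it equals $\xi-u_d+u_dU\le\xi$. Otherwise it equals $u_dj$, where $j=\min\{U,\xi+1-u_d\}$, and
$$(1+U)u_dj\le Uu_d+Uj\le U(\xi+1).$$
This proves the claim. Summing over $d$ and applying (7),
$$H^+(a)\le\frac{UH(a-1)+H(a+U)}{1+U}-KU\le K\,\frac{U(B-a+1)^2+(B-a-U)^2}{1+U}-KU=K(B-a)^2.$$

*Case 2: $a\le c-\omega$.* Write $\phi(a)=H^+(a)-K(B-a)^2$. The mirror image of Case 1 gives $G^+(a)\le K(B+a)^2$. By (6),
$$\phi(a)=G^+(a)-K(B+a)^2+\eta(a-c)\le-\eta\omega.$$

*Case 3: $a=c+\omega-\tau$ with $0<\tau<2\omega$.* We know that $\phi(c+\omega)\le0$ and $\phi(c-\omega)\le-\eta\omega$. Since $H^+$ is convex,
$$\phi(a)\le-\frac{\eta\tau}2+K\tau(2\omega-\tau)\le\tau\Big(K+\frac K\eta-\frac\eta2\Big)\le0,$$
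where the last step uses $\eta\ge2K+1$. ∎

### B. Controlling the Moments

Algorithm 1 may use its full error allowance in every slot. The next controller keeps an upper envelope of $H$, and makes large errors only when this envelope shows that the states are spreading toward their limits. For a sequence $E$, write
$$\|E\|_{p,T}=\Big(\frac1T\sum_{t=1}^T|E^t|^p\Big)^{1/p}.$$

Let $p\ge1$, $W\ge200p$ and $g\ge W/3$. Set
$$L=W/3,\quad\lambda=L/g\le1,\quad A=30p,\quad b=L-A,\quad\ell=L/2+b<B.$$
For $|m|\le b$, define the odd function $k(m)=2Am/(L^2-m^2)$. Since $L\ge2A+1$,
$$\begin{aligned}
&|k(m)|\le A/(L-|m|)\le1,\\
&|k(m)|\ge\tfrac23A/(L-|m|)&&\text{if }|m|\ge L/2,\\
&|k(m)|\ge\tfrac12&&\text{if }|m|\ge b-\tfrac12.
\end{aligned}\tag{9}$$

The controller stores a piecewise linear function $f$ on $I=[-\ell,\ell]$, which may have jumps. Its initial value is $f_0(a)=\min\{L,(L/2-a)_+\}$. Put $q(a)=f(a)+a-L/2$. For $\theta\in[-\ell,\ell-1]$, define
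$$m(\theta)=\int_\theta^{\theta+1}q(a)\,da,$$
$$D_<(\theta)=\lambda\big(\#\{d:y_d<\theta\}-u([g])\big),\qquad D_\le(\theta)=\lambda\big(\#\{d:y_d\le\theta\}-u([g])\big).$$

> **Algorithm 2.** In each slot:
>
> [S1] Find $\theta\in[-\ell,\ell-1]$ with $D_<(\theta)\le-k(m(\theta))\le D_\le(\theta)$. Put $m=m(\theta)$.
>
> [S2] Switch on the devices with $y_d<\theta$, and switch off those with $y_d>\theta$. Resolve ties so that $D:=\lambda E^t$ lies in $(-k(m)-\lambda,-k(m)]$ if $m\ge0$, and in $[-k(m),-k(m)+\lambda)$ if $m<0$.
>
> [S3] On $[\theta,\theta+1]$, replace $f$ by the constant $D+\int_\theta^{\theta+1}f$.

Step [S2] is possible because the attainable values of $D$ run from $D_<(\theta)$ to $D_\le(\theta)$ in steps of $\lambda$. It ensures
$$mD\le0,\qquad|k(m)|\le|D|\le|k(m)|+\lambda\le2.\tag{10}$$
After [S3],
$$q(\theta+\tfrac12+\tau)=m+D+\tau\qquad\text{for }|\tau|\le\tfrac12.\tag{11}$$

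**Lemma 3.** Step [S1] always has a solution. At all times the states lie in $I$, $|q|\le b$, and
$$\lambda H(a)\le\int_a^\ell f\quad\text{for }a\in I,\quad\text{with equality at }a=-\ell.\tag{12}$$

*Proof.* Initially $q(a)=\operatorname{sign}(a)(|a|-L/2)_+$, so $|q|\le b$. Also $\int_a^\ell f_0=\int_{-L/2}^{L/2}(\xi-a)_+\,d\xi$, which gives (12) by Jensen's inequality.

Assume the assertions hold before a slot. By (6) and (12),
$$\lambda G(a)\le\int_{-\ell}^a(L-f)\qquad\text{for }a\in I.\tag{13}$$

*Existence of a threshold.* At $\theta=\ell-1$, (12) gives
$$0\le\lambda H(\theta)\le m(\theta)-b+\tfrac12\le\tfrac12.$$
Thus $k(m(\theta))\ge1/2$ by (9). A device with $y_d>\theta$ has $u_d<x_d-\theta$, so $D_\le(\theta)\ge-\lambda H(\theta)\ge-k(m(\theta))$.

At $\theta=-\ell$, (13) gives
$$0\le\lambda G(\theta+1)\le-m(\theta)-b+\tfrac12\le\tfrac12.$$
Thus $k(m(\theta))\le-1/2$. A device with $y_d<\theta$ has $1-u_d<\theta+1-x_d$, so $D_<(\theta)\le\lambda G(\theta+1)\le-k(m(\theta))$.

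The function $k(m(\theta))$ is continuous, and $D_\le$ is right-continuous with left limits $D_<$. Hence the smallest $\theta\in[-\ell,\ell-1]$ with $D_\le(\theta)\ge-k(m(\theta))$ solves [S1].

*States and envelope.* A device switched on has $x_d\le x_d^+\le\theta+1$. A device switched off has $\theta\le x_d^+\le x_d$. So the states stay in $I$.

For $a\ge\theta+1$, it follows that $H^+(a)\le H(a)$. For $a\le\theta$, it follows that $G^+(a)\le G(a)$, and so $\lambda H^+(a)\le\lambda H(a)+D$, with equality at $-\ell$. Step [S3] leaves the right side of (12) unchanged for $a\ge\theta+1$, adds $D$ to it for $a\le\theta$, and makes it affine in between. Since $H^+$ is convex, (12) is preserved.

*Bound on $q$.* Suppose $m\ge0$; the other case is symmetric. The values in (11) are at least $-5/2\ge-b$ and at most $m-k(m)+1/2$. The latter is at most $b$: this is immediate if $m\le b-1/2$, and follows from (9) otherwise. ∎

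**Theorem 4.** For all $g\ge1$, $W\ge2$ and $p\ge1$, there is an admissible deterministic controller with $w=0$ such that, for all demands and all $T$,
$$\|E\|_{p,T}\le810\,\frac{g\min\{p,W\}}{W^2}+2.$$

*Proof.* Algorithm 1 with the smallest allowed $K$ has $|E^t|\le g/W+3/2$. This suffices if $g<W/3$ or $W<200p$. Otherwise use Algorithm 2, which is admissible by Lemma 3. Define
$$\Lambda(s)=(L-s)^{-p}+(L+s)^{-p},\qquad\Phi=\int_I\Lambda(q(a))\,da.$$
The function $\Lambda$ is even and convex on $(-L,L)$.

*The potential never falls below its initial value $\Phi_0$.* Let $q_0$ be the initial $q$. Convexity, $\Lambda'(0)=0$ and Fubini's theorem give
$$\begin{aligned}
\Phi-\Phi_0&\ge\int_I\Lambda'(q_0)(f-f_0)\\
&=\int_{L/2}^{\ell}\Lambda''(a-\tfrac L2)\Big(\int_a^\ell f\Big)da+\int_{-\ell}^{-L/2}\Lambda''(a+\tfrac L2)\Big(\int_{-\ell}^a(L-f)\Big)da.
\end{aligned}$$
Both inner integrals are nonnegative, by (12) and (13).

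*Change in one slot.* Put $h=L-|m|\ge30p$. By (11) and Jensen's inequality,
$$\Phi^+-\Phi\le\int_{-1/2}^{1/2}\Lambda(m+D+\tau)\,d\tau-\Lambda(m).$$
We have $(1-\frac5{2h})^{p+2}\ge(1-\frac1{12p})^{3p}\ge\frac34$. Within distance $5/2$ of $m$, therefore,
$$\Lambda''\le2p(p+1)(h-\tfrac52)^{-p-2}\le\tfrac{16}3p^2h^{-p-2}.$$
By (10), the mean of $(D+\tau)^2$ is at most $49/12$. Taylor's theorem now gives
$$\Phi^+-\Phi\le\Lambda'(m)D+11p^2h^{-p-2}.$$
The first term is nonpositive by (10).

If $|m|\ge L/2$, then $L+|m|\ge3h$, so $|\Lambda'(m)|\ge\frac89ph^{-p-1}$. Also $|D|\ge20p/h$ by (9) and (10). The first term is then at most $-17p^2h^{-p-2}$. If instead $|m|<L/2$, then $h>L/2$. In both cases,
$$\Phi^+-\Phi\le-6p^2h^{-p-2}+17p^2(2/L)^{p+2}.$$

*Summation.* Sum over $T$ slots and use $\Phi\ge\Phi_0$. This yields
$$\|1/h\|_{p,T}\le\|1/h\|_{p+2,T}\le(17/6)^{1/3}\cdot\frac2L\le\frac3L.$$
Finally, $|E^t|=|D|/\lambda\le30pg/(Lh)+1$. Thus $\|E\|_{p,T}\le90pg/L^2+1=810pg/W^2+1$. ∎

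### C. Performance on Radial Feeders

**Theorem 5.** Under Assumption 1, for $W\ge2$, $p\ge1$ and $T\ge3$, deterministic controllers with $w=0$ give
$$\delta_\infty\le\frac V{2(W-1)}+3\sqrt{\frac{rV}{W-1}}+6r,\tag{14}$$
$$\sigma_p\le810\,\frac{V\min\{p,W\}}{W^2}+4\sqrt{rV},\tag{15}$$
$$\delta_T\le2202\,\frac{V\min\{\ln T,W\}}{W^2}+11\sqrt{rV}.\tag{16}$$

*Proof.* Number the devices in depth-first order, so that the set $\mathcal D_l$ of devices below each line $l$ is an interval. Let $\mathcal P_i$ consist of the lines on the path to $i$ for which $\mathcal D_l$ is nonempty. Then
$$v_i=\sum_{l\in\mathcal P_i}\rho_l\,(z-u)(\mathcal D_l),\qquad\sum_{l\in\mathcal P_i}\rho_l|\mathcal D_l|\le V,\qquad\sum_{l\in\mathcal P_i}\rho_l\le r.\tag{17}$$
For the last inequality, take a device below the deepest line of $\mathcal P_i$. Split the devices into consecutive groups of size $g$, the last of which may be shorter.

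For (14), run Algorithm 1 in each group with $K=\kappa(g+1)$, where $\kappa=1/(2(W-1))\le1/2$. An interval $\mathcal D_l$ either lies within one group, or consists of at most $|\mathcal D_l|/g$ full groups, one suffix and one prefix. Any interval within a group is a difference of two prefixes. Theorem 3 therefore gives
$$|(z-u)(\mathcal D_l)|\le(K+1)(|\mathcal D_l|/g+3).$$
By (17),
$$|v_i|\le(K+1)\Big(\frac Vg+3r\Big)\le\kappa V+\frac{3V}{2g}+3\kappa gr+\frac{9r}2.$$
Taking $g=\lceil\sqrt{(W-1)V/r}\,\rceil$ yields (14).

For (15), run the controller of Theorem 4 in each group. Apart from its full groups, $\mathcal D_l$ contains at most $2(g-1)$ devices. Minkowski's inequality and (17) give, for every $T$,
$$\|v_i\|_{p,T}\le810\,\frac{V\min\{p,W\}}{W^2}+\frac{2V}g+2(g-1)r.$$
Taking $g=\lceil\sqrt{V/r}\,\rceil$ yields (15).

For (16), use the same controller with $p=\ln T$. Then $\max_{t\le T}|v_i^t|\le T^{1/p}\|v_i\|_{p,T}=e\,\|v_i\|_{p,T}$. ∎

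**Corollary 2.** Under Assumption 1, with $W\ge2$ and $w$ finite, the following hold with absolute implied constants.

1. $\delta_\infty=\Theta(V/W+r)$. Moreover, $2W\delta_\infty/V\to1$, uniformly in $w$, as $W\to\infty$ and $V/(rW)\to\infty$.
2. If $V\ge rW^4$ and $T\ge T_0^2$, then $\delta_T=\Theta(V\min\{\ln T,W\}/W^2)$.
3. If $V\ge rW^4$, $p\ge1$ and $w=0$, then $\sigma_p=\Theta(V\min\{p,W\}/W^2)$.

*Proof.* Combine Theorems 1 and 5. If $V\ge rW^4$, then $\sqrt{rV}\le V/W^2$. If $T\ge T_0^2$, then $\ln(T/T_0)\ge\frac12\ln T$. ∎

## V. Numerical Examples

We evaluate the bounds on a single bus, in units of one device step; no simulation is involved. Take $W=12$, which is the ratio of the state-of-charge band to one charging step in the experiments of [1]. Theorems 1(a) and 3 give
$$\frac n{26}\le\delta_\infty\le\frac{n+1}{22}+1.$$
For comparison, the two-sided Chebyshev inequality gives independent rounding a margin of $\sqrt{5n}$ at a violation probability of 5%, with device limits ignored.

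| $n$ | Lower bound | Algorithm 1 | Chebyshev margin |
|---|---|---|---|
| 375 | 14.4 | 18.1 | 43.3 |
| 10,000 | 384 | 456 | 224 |
| 100,000 | 3,846 | 4,547 | 707 |

For 375 devices, Algorithm 1 never violates a constraint and needs less than half the Chebyshev margin. For $n>3380$, the Chebyshev margin lies below $n/26$. Theorem 2 then shows that any admissible online controller can be made to exceed it, at some fixed time, with probability arbitrarily close to one.

## VI. Conclusion

For lossless on/off devices of equal rating on a linearized radial feeder, hard state limits and worst-case demands force a voltage margin proportional to the swing of the whole fleet. For large fleets and wide bands, the proportion is asymptotically $1/(2W)$ over an infinite horizon, whatever the finite forecast window. Without look-ahead, it is of order $1/W^2$ in root mean square.

The constants in the moment and finite-horizon bounds are far apart, and we prove these bounds tight only for $V\ge rW^4$. We have not determined how $\sigma_p$ depends on the window. Matching controllers for leaky devices, unequal ratings and asynchronous updates are also left open.

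## Appendix: Soft Limits and Thermal Leakage

The $V/W^2$ obstruction persists when the states are bounded only in mean square and leak slowly. Replace (1) by $x^t=(1-\zeta)x^{t-1}+z^t-u^t$ with $x^0=0$ and $\zeta\ge0$, and drop (2). Let $i$ be as in Section III.

**Proposition 1.** Let $S>0$, $Q=4S+1$ and $2\zeta+1/T\le Q^{-3}$. There is an environment in which every controller with $w=0$ that keeps $E[(x_d^t)^2]\le S^2$ for all $d$ and $t\le T$ satisfies
$$\frac1T\sum_{t=1}^TE|v_i^t|\ge\frac V{16Q^2}.$$

*Proof.* In each slot, probe the state $\tilde x=(1-\zeta)x^{t-1}$ at an independent uniform level $a\in[-2S-1,2S]$. Apply Lemma 1 with $\psi(x)=x^2$. The slope satisfies $|2a+1|\le Q$, and $\gamma_d=\tau(1-\tau)$ when $\tau=\tilde x_d-a\in[0,1]$.

By Markov's inequality, $|\tilde x_d|\le2S$ with probability at least $3/4$. On this event, the mean of $\gamma_d$ over $a$ is $1/(6Q)$. Put $\Psi_t=\sum_dR_{id}E[(x_d^t)^2]$. Leakage removes at most $2\zeta VS^2$ from this quantity in one slot, so
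$$\Psi_t-\Psi_{t-1}\ge\frac V{8Q}-Q\,E|v_i^t|-2\zeta VS^2.$$
Sum over $t$, and use $\Psi_0=0$, $\Psi_T\le VS^2$ and $S\le Q/4$. ∎
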